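# Memory and ties in nonparametric active learning for cost-sensitive classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric cost-sensitive classification, active learning does not improve on the passive rate when the best label is tied on a set of constant probability $\tau$. We ask how much memory the passive learner needs to keep up. We determine the minimax budgets of active and one-pass passive learners with $S$ bits of memory, up to a factor $\log M$, where $M$ is the number of labels. Ties do not enlarge the classifier that has to be learned, but they enlarge the memory needed to find it passively. Suppose that both learners have the least possible memory, up to a logarithm, and let $\beta$ be the margin exponent. For fixed $M$, the active learner then reaches excess cost $\epsilon^{1+\beta}$ with a budget smaller by a factor of exact order $\epsilon^{-\beta}$, for every $\tau$. The gain also grows almost linearly in $M$, because the passive learner pays for each label. It does not pay this price in ordinary multi-class classification.

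## 1 Introduction

In cost-sensitive classification, each instance carries a random vector of $M$ prediction costs, and the goal is to predict a label of smallest expected cost. A passive learner receives random instances. An active learner chooses where to observe costs, and saves observations by leaving the regions where one label is clearly best.

Ndjia Njike and Siebert (2023) quantify this saving for $\alpha$-Hölder costs in dimension $d$. Their rates depend on the probability $\tau$ that the best label is not unique. When $\tau$ is constant, the active and passive rates coincide. The reason is that a tied region may hide a few small cells where the choice of label matters, so all of it must be examined.

The two learners examine it in different ways, however. The active learner can finish with one cell and forget it before starting the next. The passive learner receives observations from all cells interleaved. This suggests a question: *do ties still cancel the gain of active learning when neither learner may store much more than the classifier it outputs?*

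They do not. The table gives the denominator $D$ in the optimal excess cost $n^{-\alpha(1+\beta)/D}$ for fixed $M$. "Small memory" means within a logarithmic factor of the number of bits needed to describe a classifier of that accuracy.

| | Active, small or unlimited memory | Passive, unlimited memory | Passive, small memory |
|---|---|---|---|
| $\tau=0$ | $2\alpha+d-\alpha\beta$ | $2\alpha+d$ | $2\alpha+d$ |
| $\tau>0$ fixed | $2\alpha+d$ | $2\alpha+d$ | $2\alpha+d+\alpha\beta$ |

Section 2 discusses earlier work and Section 3 lists the contributions. Section 4 contains the model, the algorithm and the theorems. Section 5 concludes, and the proofs are in Appendix A.

## 2 Related works

**Active learning.** The passive rate under smoothness and margin assumptions is due to Audibert and Tsybakov (2007). The faster active rate without ties is due to Minsker (2012) and Locatelli et al. (2017). Kpotufe et al. (2022) discovered that ties remove the gain, by placing sparse random bumps in a tied region. Our hard distributions extend theirs to $M$ costs. Without a memory constraint, our bounds reduce to these known rates up to logarithmic factors.

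**Active learning for cost-sensitive classification.** Krishnamurthy et al. (2019) treat parametric classes, and Ndjia Njike and Siebert (2023) treat Hölder classes. We use the tree refinement of the latter paper. That algorithm keeps confidence bounds for every unclassified cell, including all tied cells, and we have to avoid this.

**Learning with bounded memory.** Memory and communication constraints are known to make sparse signals harder to find (Shamir, 2014; Steinhardt and Duchi, 2015; Braverman et al., 2016). We borrow their method of dividing the available information among coordinates. Our multi-pass bound is an application of it.

The sharp logarithm in our one-pass bound is related to the coin problem (Braverman et al., 2020, 2021). The idea of charging the memory separately at each time scale comes from the first of these papers, which studies the computation of majorities. We need a version for detecting a bias in one coordinate among many, and prove it in Lemma A.5.

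Brown et al. (2022) give other learning problems that need far more memory than the size of the model. Quan and Lin (2024) study one-pass nonparametric regression, and the preprint arXiv:2612.50783 studies finite classes with noisy labels. Hopkins et al. (2021) obtain bounded-memory active learners from enriched queries. We know of no earlier memory–sample trade-off for Hölder classification under a margin condition, with or without ties.

## 3 Contributions

- We give an algorithm that writes almost nothing about tied cells. It has an active and a passive implementation (Theorem 4.4).
- We prove lower bounds that match it up to a factor $\log M$, uniformly in the accuracy, the tie mass and the memory (Theorem 4.6). For fixed $M$ there is no logarithmic gap in the budgets.
- We deduce the gain of active learning as a function of the memory (Corollary 4.7).
- We show that with small memory, passive cost-sensitive classification is harder than ordinary classification by a factor $M$, up to logarithms (Proposition 4.5).

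## 4 Algorithm

### 4.1 Setting

Let $\mathcal X=[0,1)^d$ and $\mathcal Y=\{1,\dots,M\}$. A problem $P$ consists of a marginal $P_X$ and, for each $x$, the law of a cost vector $c\in[0,1]^M$. Put
$$f(x;y)=\mathbb E[c(y)\mid X=x],\qquad \Delta(x,y)=f(x;y)-\min_{y'}f(x;y').$$
The excess cost of a classifier $g$ is $\varepsilon_{cs}(g)=\mathbb E\,\Delta(X,g(X))$.

Let $\Delta(x)$ be the smallest positive value of $\Delta(x,\cdot)$, or $\infty$ if there is none. Let $\Delta'(x)$ be the difference between the two smallest entries of $f(x;\cdot)$. Thus $\Delta'(x)=0$ at a tie, and $\Delta'(x)=\Delta(x)$ elsewhere.

A *cell* of depth $h$ is a dyadic cube of side $2^{-h}$. It is *charged* if it has positive $P_X$-probability.

### 4.2 Our model

A learner with budget $n$ and memory $S$ has a random seed $\omega$ and states $W_0,\dots,W_n\in\{0,1\}^S$. The state $W_0$ is fixed, and
$$W_t=\Phi_t(W_{t-1},X_t,c_t,\omega).$$
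Here $c_t$ is a fresh cost vector drawn at $X_t$, and the maps $\Phi_t$ are arbitrary measurable maps. The output $\hat g$ is a function of $(W_n,\omega)$.

The learner is *passive* if the $X_t$ are independent draws from $P_X$. It is *active* if $X_t$ is a function of $(t,W_{t-1},\omega)$. As in Minsker (2012), the marginal is known, and this applies to both kinds of learner. Our algorithm only uses which cells are charged.

### 4.3 Overall description of the algorithm

The algorithm keeps a list of *records*. Each consists of a cell, a label and a flag saying whether the cell is *closed*. The parameters $H,B_h,N_h,k$ are specified in Section 4.5.2. Each observed cost $c(y)$ is replaced by a Bernoulli variable of mean $c(y)$, so that all sums are integers.

**Algorithm 1.** For $h=0,\dots,H$, visit in lexicographic order the charged cells $Q$ of depth $h$ that have no closed ancestor. For each, run the following *job*.

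1. Let $y_Q$ be the label of the deepest recorded ancestor of $Q$, or $1$ if there is none.
2. For $t=1,\dots,k$:
   - Read a block of $N_h$ cost vectors from $Q$. Let $\hat f_t$ be the average of the $tN_h$ vectors read so far, and let $\hat y$ minimize $\hat f_t$.
   - Call $Q$ *separated* if $\hat f_t(y)>\hat f_t(\hat y)+4B_h$ for all $y\ne\hat y$.
   - Call $Q$ *outdated* if $\hat f_t(y_Q)>\hat f_t(\hat y)+4B_h$.
   - If $Q$ is neither, end the job without writing anything.
3. If the job has not ended, record $Q$ with the last value of $\hat y$. Mark it closed if it was separated at block $k$.

The output $\hat g(x)$ is the label of the deepest record containing $x$, or $1$ if there is none.

The *active implementation* runs one job at a time and queries a fixed point of $Q$. The *passive implementation* runs up to $w$ jobs of the current depth at once. An example goes to the running job whose cell contains it, and is discarded if there is none. When a job ends, the next waiting cell takes its place.

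### 4.4 Analysis of the algorithm

**Why are there few records?** A justified record at depth $h$ witnesses a positive gap of order $B_h$. Either the best label has just separated from the others, or the inherited label has just been found suboptimal. The margin assumption bounds the number of such cells independently of $\tau$. The unclassified cells are never listed, since the next one can be computed from the records and a pointer.

**Why is a job sequential?** Tied cells may be so numerous that a small rate of false records would fill the memory. Requiring $k$ confirmations reduces this rate to $e^{-k}$, while a tied cell with an optimal inherited label is dismissed after $O(1)$ blocks on average. The same principle underlies distilled sensing (Haupt et al., 2011).

### 4.5 Theoretical results

#### 4.5.1 Assumptions

Fix $\alpha\in(0,1]$, $\beta\ge0$ with $\alpha\beta<d$, $\mu\in(0,1]$ and $L,C_\beta>0$.

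**Assumption 4.1 (Smoothness).** For all $x,z,y$, we have $|f(x;y)-f(z;y)|\le L\|x-z\|^\alpha$.

**Assumption 4.2 (Strong density).** Every charged cell of depth $h$ has probability at least $\mu2^{-dh}$.

**Assumption 4.3 (Refined margin).** $P_X(\Delta'=0)\le\tau$, and $P_X(\Delta\le t)\le C_\beta t^\beta$ for all $t>0$.

Assumption 4.2 is the cellwise form used by Locatelli et al. (2017) and Kpotufe et al. (2022). Assumption 4.3 implies $P_X(\Delta'\le t)\le\tau+C_\beta t^\beta$, so it is the assumption of Ndjia Njike and Siebert with their two constants equal.

A learner *succeeds* for a given marginal if $\varepsilon_{cs}(\hat g)\le\epsilon^{1+\beta}$ with probability at least $3/4$ on every problem that has this marginal and satisfies the assumptions. Let $n_{\rm act}(\epsilon,S)$ be the least budget for which every marginal satisfying Assumption 4.2 admits a successful active learner with memory $S$. Define $n_{\rm pass}(\epsilon,S)$ likewise. We write
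$$K=\epsilon^{-d/\alpha},\qquad s=\epsilon^\beta K,\qquad \bar\tau=\tau+\epsilon^\beta,\qquad \Lambda=\log(1/\epsilon).$$
At accuracy $\epsilon$ there are about $K$ cells. Up to about $\bar\tau K$ of them must be examined, and the decision is delicate in up to about $s$ of them.

All constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,\alpha,\beta,L,C_\beta,\mu$. Throughout, $\tau\in[0,1]$ is arbitrary and $\epsilon$ is below a small enough constant.

#### 4.5.2 Specific choice of parameters

Let $B_h=Ld^{\alpha/2}2^{-\alpha h}$, and let $H$ be the first depth with $B_H\le a_0\epsilon$. Set
$$N_h=\Big\lceil\frac{(\beta+2)(H-h+1)+\log M}{B_h^2}\Big\rceil,\qquad k=\Big\lceil\log\Big(2+\frac{C_1\tau K\Lambda}{S}\Big)\Big\rceil,\qquad w=\Big\lfloor\frac{S}{C_2M\Lambda}\Big\rfloor .$$
The constants $a_0,C_1,C_2$ are fixed in the proof.

#### 4.5.3 Rate of convergence

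**Theorem 4.4 (Upper bounds).** There is a constant $C_0$ such that, if $2\le M\le s$ and $S\ge C_0s\Lambda$, then
$$n_{\rm act}(\epsilon,S)\lesssim\frac{\bar\tau K}{\epsilon^2}\log M,\qquad n_{\rm pass}(\epsilon,S)\lesssim\frac{K}{\epsilon^2}\Big(1+\frac{M\bar\tau K\Lambda}{S}\Big)\log M .$$

The factor $M$ disappears in ordinary classification.

**Proposition 4.5 (Zero–one costs).** Under the conditions of Theorem 4.4, restrict the problems to those with $c(y)=\mathbf 1\{Y\neq y\}$ for a random label $Y$. Then
$$n_{\rm pass}(\epsilon,S)\lesssim\frac{K\Lambda^3}{\epsilon^2}\Big(1+\frac{\bar\tau K\Lambda}{S}\Big).$$

#### 4.5.4 Lower bounds

**Theorem 4.6 (Lower bounds).** Suppose that $C_\beta$ exceeds a constant depending on $d,\alpha,\beta,L$. If $\alpha\beta>1$, suppose also that $\mu\le4^{-d}$. The following hold for all $M\ge2$.

(a) If $n_{\rm act}(\epsilon,S)$ or $n_{\rm pass}(\epsilon,S)$ is finite, then $S\gtrsim s$.

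(b) For every $S$,
$$n_{\rm act}(\epsilon,S)\gtrsim\frac{\bar\tau K}{\epsilon^2},\qquad n_{\rm pass}(\epsilon,S)\gtrsim\frac{K}{\epsilon^2}\Big(1+\frac{M\bar\tau K\Lambda}{S}\Big).$$

(c) If the passive learner may read its sample $p$ times in the same order, it still needs $n\gtrsim K\epsilon^{-2}\big(1+M\bar\tau K/(pS)\big)$ examples.

When $\alpha\beta\le1$, these bounds hold for the uniform marginal.

Dividing the bounds of Theorems 4.4 and 4.6 answers the question of Section 1.

**Corollary 4.7 (Gain of active learning).** Under the conditions of both theorems, and up to a factor $\log M$ in either direction,
$$\frac{n_{\rm pass}(\epsilon,S)}{n_{\rm act}(\epsilon,S)}\asymp\frac1{\tau+\epsilon^\beta}+\frac{MK\Lambda}{S}.$$
For $S\asymp s\Lambda$, the right side is of order $M\epsilon^{-\beta}$ for every $\tau\in[0,1]$.

The theorems also give the exact memory needed for the passive minimax rate. For fixed $M$, reaching excess cost $O(n^{-\alpha(1+\beta)/(2\alpha+d)})$ in one pass over $n$ examples takes
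$$S\asymp\Big(\tau\,n^{\frac{d}{2\alpha+d}}+n^{\frac{d-\alpha\beta}{2\alpha+d}}\Big)\log n$$
bits, and this many suffice. When $\tau$ is constant, this is the size of the full table of counts of a histogram rule.

## 5 Conclusion and perspectives

The quantity $\bar\tau K$ has two meanings. It counts the cells that an active learner must query, and the cells that a rate-optimal passive learner must track at the same time. With small memory, ties therefore slow both learners by the same factor.

Three points remain open: the factor $\log M$ between our bounds, the exact budgets when $S$ lies between $s$ and $s\Lambda$, and the boundary case $\alpha\beta=d$.

## A Missing proofs

### A.1 Notations

We write $\mathrm{TV}$, $\mathrm{KL}$, $\mathrm{Ent}$ and $I$ for total variation, Kullback–Leibler divergence, entropy and mutual information, with natural logarithms. We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and two further standard facts.

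**(F1)** If $\mathbb Ee^{t\varphi(Y)}\le e^{vt^2/2}$ for all real $t$, then $\mathbb E\big[(\mathbb E[\varphi(Y)\mid V])^2\big]\le2v\,I(Y;V)$. This follows from the Donsker–Varadhan inequality applied to the law of $Y$ given $V$.

**(F2)** If the $Y_i$ are independent, then $\sum_iI(Y_i;V)\le I((Y_i)_i;V)$.

### A.2 Proof of Theorem 4.4

We first run Algorithm 1 with no limit on the budget or on the number of records.

Each observation is used by at most one job. We may therefore attach to each charged cell $Q$ an independent i.i.d. sequence of cost vectors, which its job reads in order. In the passive case their law is that of the rounded cost vector given $X\in Q$. In both cases their mean $\bar f_Q$ is within $B_h$ of $f(x;\cdot)$ for all $x\in Q$, where $h$ is the depth of $Q$.

Put $A_h=(\beta+2)(H-h+1)$. For $t,u\ge1$, Hoeffding's inequality and a union bound over labels give
$$\mathbb P\big(\|\hat f_t-\bar f_Q\|_\infty>uB_h\big)\le e^{-2A_htu^2}.\tag{1}$$
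Let $\xi_Q=\max\{1,\sup_t\|\hat f_t-\bar f_Q\|_\infty/B_h\}$. Summing (1) over $t$ shows that $\xi_Q$ is stochastically dominated by a variable $\bar\xi_h\ge1$ with $\mathbb P(\bar\xi_h>u)=2e^{-2A_hu^2}$ for $u\ge1$. In particular,
$$\mathbb E\,\bar\xi_h^{1+\beta}\lesssim1,\qquad \mathbb E\big[\bar\xi_h^{1+\beta};\ \bar\xi_h>1\big]\lesssim e^{-2A_h}.\tag{2}$$

Every $\hat f_t$ is within $2\xi_QB_h$ of $f(x;\cdot)$ on $Q$. Let $y'$ be the label of $Q$ after its job, whether recorded or inherited. The rules of the job imply, for all $x\in Q$:

- (i) $\Delta(x,y')\le8\xi_QB_h$;
- (ii) if $Q$ is not closed, then $\Delta'(x)\le8\xi_QB_h$;
- (iii) if $Q$ is closed and $\xi_Q=1$, then $\Delta(x,y')=0$.

**Lemma A.1 (Excess cost).** $\mathbb E\,\varepsilon_{cs}(\hat g)\lesssim B_H^{1+\beta}$, with a constant independent of $H$ and $k$.

*Proof.* For $P_X$-almost every $x$, the deepest visited cell containing $x$ is closed or has depth $H$. Moreover, $\Delta(x,\hat g(x))$ is either zero or at least $\Delta(x)$. Write $\xi_h(x)$ for $\xi_Q$, where $Q\ni x$ has depth $h$. By (i) and (iii),
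$$\Delta(x,\hat g(x))\le\sum_{h\le H}8\xi_h(x)B_h\,\mathbf 1\{\Delta(x)\le8\xi_h(x)B_h\}\,\mathbf 1\{h=H\text{ or }\xi_h(x)>1\}.$$
Each term is nondecreasing in $\xi_h(x)$, which we may therefore replace by $\bar\xi_h$ when taking expectations. Assumption 4.3 and (2) then give
$$\mathbb E\,\varepsilon_{cs}(\hat g)\lesssim B_H^{1+\beta}+\sum_{h\le H}B_h^{1+\beta}e^{-2A_h}\lesssim B_H^{1+\beta}.\qquad\square$$

**Lemma A.2 (Blocks and records).** Let $D_h$ be the number of blocks read at depth $h$. Then $\mathbb ED_h\lesssim2^{dh}(\tau+kB_h^\beta)$. The expected total number of records is $\lesssim s+\tau Ke^{-k}$.

*Proof.* Let $Q$ be a visited cell of depth $h\ge1$ with parent $Q'$. By (ii), $\Delta'\le8\xi_{Q'}B_{h-1}$ on $Q$. Domination by $\bar\xi_{h-1}$ and Assumption 4.3 show that the visited cells of depth $h$ have expected total probability $\lesssim\tau+B_h^\beta$. By Assumption 4.2, their expected number is $\lesssim2^{dh}(\tau+B_h^\beta)$.

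Call $Q$ *quiet* if it contains a point $x$ with $\Delta'(x)=\Delta(x,y_Q)=0$. If $Q$ is not quiet, then at every $x\in Q$ one of these two numbers is positive. By (i) and (ii) for $Q'$, it follows that $\Delta\le8\xi_{Q'}B_{h-1}$ on $Q$. The same argument now bounds the expected number of visited cells that are not quiet by a constant times $2^{dh}B_h^\beta$. Both counts also hold for $h=0$. Each such cell reads at most $k$ blocks and writes at most one record.

Whether $Q$ is visited and quiet depends only on the sequences of its strict ancestors. If $Q$ is quiet and $\|\hat f_t-\bar f_Q\|_\infty\le B_h$, then $Q$ is neither separated nor outdated at block $t$. By (1), its job survives block $t$ with probability at most $e^{-t}$. It thus reads at most two blocks on average, and writes a record with probability at most $e^{-k}$.

This proves the first claim. For the second, sum $2^{dh}(B_h^\beta+\tau e^{-k})$ over $h\le H$, using $\alpha\beta<d$. $\square$

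**Lemma A.3 (Budget).** The expected budget is $\lesssim K\epsilon^{-2}(\tau+k\epsilon^\beta)\log M$ in the active implementation. In the passive implementation it is
$$\lesssim K\epsilon^{-2}\Big(k+\frac{K(\tau+k\epsilon^\beta)}{w}\Big)\log M .$$

*Proof.* The active budget is $\sum_hN_hD_h$. Apply Lemma A.2; the resulting sum is of the order of its last term.

Consider depth $h$ of the passive implementation. While $w$ jobs are running, each example is used with conditional probability at least $w\mu2^{-dh}$. At most $N_hD_h$ examples are used, so this phase has expected length at most $2^{dh}N_h\mathbb ED_h/(\mu w)$.

After this phase no cell is waiting. The depth is then finished once every charged cell has received $kN_h$ further examples. By Chernoff's inequality and a union bound over cells, this takes expected time $\lesssim2^{dh}(kN_h+h)\lesssim2^{dh}kN_h$. Summing over $h$ gives the claim. $\square$

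We now fix the constants. Choose $a_0$ so that Lemma A.1 gives $\mathbb E\,\varepsilon_{cs}(\hat g)\le\epsilon^{1+\beta}/12$.

Since $M\le s$, a record takes $O(\Lambda)$ bits. By Lemma A.2, the records take $O(s\Lambda+S/C_1)$ bits on average. This is at most $S/24$ for large $C_1$ and $C_0$. A running job stores an address, a label and $M+1$ integers bounded by $kN_h$, which takes $O(M\Lambda)$ bits. For large $C_2$, the $w$ jobs and the pointer fit in $S/2$ bits. Increasing $C_0$ ensures $w\ge1$.

Finally, $k\lesssim1+\tau K\Lambda/S$ and $K\Lambda/S\le\epsilon^{-\beta}$, so $k\epsilon^\beta\lesssim\bar\tau$. The bounds of Lemma A.3 are therefore of the orders stated in the theorem.

Abort the algorithm if the records exceed $S/2$ bits or the budget exceeds twelve times its bound. By Markov's inequality, each of these two events and the event $\varepsilon_{cs}(\hat g)>\epsilon^{1+\beta}$ has probability at most $1/12$. $\blacksquare$

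### A.3 Proof of Proposition 4.5

We take $k=1$ and change how a job estimates the costs. Let $\eta(y)=\mathbb P(Y=y\mid X\in Q)$ and $B=\min(B_h,1)$, and let $C$ be a large constant. For each $v\in\{1,\frac12,\frac14,\dots\}$ with $v\ge B$, repeat the following trial $\lceil C\Lambda/v\rceil$ times.

> Read one label $y$ from $Q$. Compute its frequency $\hat\eta$ among the next $\lceil C\Lambda v/B^2\rceil$ labels from $Q$. If $\hat\eta\le4v$, submit the value $\hat\eta-B/2$ for $y$.

By Bernstein's inequality and a union bound, the following hold in all cells with probability at least $1-\epsilon$.

- Every trial with $\eta(y)\le8v$ has $|\hat\eta-\eta(y)|\le B/2$.
- Every trial with $\eta(y)>8v$ has $\hat\eta>4v$.
- Every label with $\eta(y)>B$ is tried at the scale $v\in[\eta(y),2\eta(y))$.

Let $\tilde\eta(y)$ be the maximum of $0$ and the values submitted for $y$. On this event, $\eta(y)-B\le\tilde\eta(y)\le\eta(y)$ for every $y$. We use $\hat f_1=1-\tilde\eta$.

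The job needs only $\tilde\eta(y_Q)$ and the two largest entries of $\tilde\eta$ with their labels. These can be maintained with $O(\Lambda)$ bits, so we may take $w\asymp S/\Lambda$. A job reads $O(\Lambda^3B_h^{-2})$ examples. On the event above, every $\xi_Q$ equals $1$ and quiet cells write nothing. Hence the excess cost is $O(B_H^{1+\beta})$, there are $O(s)$ records, and $O(2^{dh}(\tau+B_h^\beta))$ cells are visited at depth $h$. Abort if one of these counts is exceeded. The proof of Lemma A.3, with the new job length and the new $w$, and Markov's inequality give the result. $\blacksquare$

### A.4 Proof of Theorem 4.6

#### A.4.1 Construction of the family of problems

Distances here are in the supremum norm, and $|\cdot|$ denotes volume. Let $r$ be the smallest power of $1/2$ with $r^\alpha\ge C_3\epsilon$, for a large constant $C_3$. Put
$$a=\min(L,\tfrac14),\qquad\gamma=ar^\alpha,\qquad \tau'=\max(\tau,r^{\alpha\beta}),\qquad\pi=r^{\alpha\beta}/\tau' .$$
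Let $F=[0,2^{-q})^d$, where $q\ge2$ is minimal subject to $2|F|\le\tau'$. Then $|F|\asymp\tau'$. Tile $F$ by $m=|F|r^{-d}$ cells $R$ of side $r$, and let $\lambda=\pi m$. Then
$$\gamma\asymp\epsilon,\qquad r^{-d}\asymp K,\qquad m\asymp\bar\tau K,\qquad\lambda\asymp s .$$
Let $R^\circ$ be the cube of side $r/2$ concentric with $R$.

**Marginal.** If $\alpha\beta\le1$, let $P_X$ be uniform. Otherwise, let it be uniform on $(\mathcal X\setminus2F)\cup\bigcup_RR^\circ$. This set has volume at least $1/2$, and fills a fraction at least $4^{-d}$ of every charged cell. In both cases Assumption 4.2 holds, and the density lies in $[1,2]$ on the support.

**Costs.** A *coordinate* is a pair $i=(R,y)$. A configuration $\sigma$ assigns a bit to each coordinate, and we call the coordinates with $\sigma_i=1$ *bumps*.

- At $x\notin F$, the costs are independent Bernoulli variables. Label $1$ has mean $\frac12-a\operatorname{dist}(x,F)^\alpha$, and the others have mean $\frac12$.
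- At $x\in R$, with probability $(\operatorname{dist}(x,\partial R)/r)^\alpha$ the costs are independent Bernoulli variables of means $\frac12-\gamma\sigma_{R,y}$. Otherwise they are independent fair bits.

Thus $f(x;y)=\frac12-a\sigma_{R,y}\operatorname{dist}(x,\partial R)^\alpha$ on $R$. Assumption 4.1 holds within each $R$ and outside $F$. If $x$ and $z$ lie in different pieces, then $f(x;y)$ and $f(z;y)$ both lie in $[\frac12-a\|x-z\|^\alpha,\frac12]$. So it holds everywhere.

**Prior.** Independently for each $R$, place one bump at a uniform label with probability $\pi$, and no bump otherwise. The number $|\sigma|$ of bumps is binomial with mean $\lambda$. A configuration in the support of the prior is *admissible* if $|\sigma|\le2\lambda$. This fails with probability at most $e^{-\lambda/3}$.

**Margin.** Let $\sigma$ be admissible. If $\pi=1$, the ties have probability zero. Otherwise their probability is at most $2|F|\le\tau'=\tau$. The cells with a bump have total volume at most $2\lambda r^d\le r^{\alpha\beta}$. For $0<\rho\le1$, we bound $P_X(\Delta\le a\rho^\alpha)$.

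- If $\alpha\beta\le1$, it is at most $d\rho+r^{\alpha\beta}\min(1,2d\rho/r)\le3d\rho^{\alpha\beta}$.
- If $\alpha\beta>1$, the part outside $F$ vanishes for $\rho<2^{-q}$ and is at most $2(2\rho)^d$ otherwise. The part inside $F$ vanishes for $\rho<r/4$ and is at most $2r^{\alpha\beta}$ otherwise. The total is at most $4^{d+1}\rho^{\alpha\beta}$.

Hence Assumption 4.3 holds when $C_\beta\ge4^{d+1}a^{-\beta}$.

#### A.4.2 Reduction to detection

Let $\mathrm{err}_R(y)$ be the fraction of $R^\circ$ on which $\hat g\ne y$, and let $\mathcal L=\sum_{R,y}\sigma_{R,y}\,\mathrm{err}_R(y)$. For $\sigma$ in the support of the prior,
$$\varepsilon_{cs}(\hat g)\ge a(r/4)^\alpha(r/2)^d\mathcal L\gtrsim r^{\alpha(1+\beta)}\mathcal L/\lambda ,$$
with a constant independent of $C_3$. Choose $C_3$ so that $\varepsilon_{cs}(\hat g)\le\epsilon^{1+\beta}$ implies $\mathcal L\le\lambda/16$.

*Proof of (a).* For a fixed classifier, $\mathcal L$ is under the prior a sum of independent $[0,1]$-valued variables, with mean $\lambda(1-1/M)\ge\lambda/2$. By Chernoff's inequality, $\mathbb P(\mathcal L\le\lambda/16)\le e^{-\lambda/16}$. Given its seed, a learner has at most $2^S$ possible outputs. Success therefore requires $2^Se^{-\lambda/16}\ge\frac34(1-e^{-\lambda/3})$, and so $S\gtrsim s$. $\square$

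For any configuration $\sigma$, let $\mathsf P_\sigma$ be the law of the seed and the final state. Write $\sigma+i$ for $\sigma$ with a bump added at $i$, and define
$$\Gamma(\sigma)=\sum_{i:\,\sigma_i=0}\mathrm{TV}(\mathsf P_\sigma,\mathsf P_{\sigma+i})^3 .$$

**Lemma A.4.** For every successful learner, some $\sigma$ has $\Gamma(\sigma)\gtrsim Mm$.

*Proof.* Since $\mathcal L\le|\sigma|$, success gives, under the prior and for small $\epsilon$,
$$\mathbb E\mathcal L\le\frac\lambda{16}+\frac\lambda4+\mathbb E\big[|\sigma|;\ |\sigma|>2\lambda\big]\le\frac{3\lambda}8 .$$
Draw $R$ uniformly, the configuration outside $R$ from the prior, and two distinct labels $y,y'$ uniformly. For $A\subset\mathcal Y$, let $\mathsf P^A$ be the law obtained when the bumps in $R$ are at the labels in $A$. Since $\mathrm{err}_R(y)+\mathrm{err}_R(y')\ge1$,
$$\mathbb E\mathcal L\ge\frac\lambda2\Big(1-\mathbb E\,\mathrm{TV}(\mathsf P^{\{y\}},\mathsf P^{\{y'\}})\Big).$$
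The expected total variation is therefore at least $1/4$.

If $\pi\le1/2$, the triangle inequality and symmetry give $\mathbb E\,\mathrm{TV}(\mathsf P^{\emptyset},\mathsf P^{\{y\}})\ge1/8$. By Jensen's inequality, the prior mean of $\Gamma$ is at least $(1-\pi)mM/8^3$.

If $\pi>1/2$, we use instead $\mathbb E\,\mathrm{TV}(\mathsf P^{\{y\}},\mathsf P^{\{y,y'\}})\ge1/8$. The prior mean of $\Gamma$ is then at least $\pi m(M-1)/8^3$. $\square$

Let $n_R$ be the number of observations in $R$. For $i=(R,y)$ with $\sigma_i=0$, the chain rule and convexity give $\mathrm{KL}(\mathsf P_\sigma\|\mathsf P_{\sigma+i})\le4\gamma^2\,\mathbb E_\sigma n_R$. Hence $\Gamma(\sigma)\le2\gamma^2M\sum_R\mathbb E_\sigma n_R$. The sum is at most $n$ for an active learner. It is at most $2n|F|$ for a passive learner with any number of passes. Lemma A.4 yields
$$n\gtrsim m\gamma^{-2}\quad\text{(active)},\qquad n\gtrsim r^{-d}\gamma^{-2}\quad\text{(passive)}.\tag{3}$$
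These are the bounds in (b) and (c) that do not involve $S$.

#### A.4.3 An inequality for one-pass algorithms

The likelihood ratio of $b$ Bernoulli$(\frac12-\gamma)$ bits with respect to fair bits is
$$G(z)=\prod_{j\le b}\big(1+2\gamma(1-2z_j)\big).$$
Suppose that $b\le\gamma^{-1/2}$ and that $\gamma$ is small. Then $|G-1|\le4b\gamma\le\frac12$, and changing one bit changes $G$ by at most $6\gamma$. By the bounded differences inequality, under fair bits,
$$G-1\ \text{ satisfies the hypothesis of (F1) with } v=9b\gamma^2.\tag{4}$$

**Lemma A.5.** Let $b_0=\lceil\gamma^{-1/4}\rceil$. For $1\le t\le T$ and each coordinate $i$, let $Z_{t,i}$ consist of $b_0$ Bernoulli$(\frac12-\gamma\sigma_i)$ bits, all independent. Let $Z_t=(Z_{t,i})_i$ and $U_t=\phi_t(U_{t-1},Z_t)\in\{0,1\}^S$, with $U_0$ and the maps $\phi_t$ fixed. Let $\mathsf Q_\sigma$ be the law of $U_T$. Then, for every $\sigma$,
$$\sum_{i:\,\sigma_i=0}\mathrm{TV}(\mathsf Q_\sigma,\mathsf Q_{\sigma+i})^3\lesssim\frac{\gamma^2\,(Tb_0+\gamma^{-1/2})\,S}{\log(1/\gamma)} .$$

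*Proof.* The symbols $\mathbb P$, $\mathbb E$, $\mathrm{Ent}$ and $I$ refer to the configuration $\sigma$. Extend the process to all integers $t$ by adding independent inputs that leave the state unchanged. Let $J$ be the largest integer with $2^Jb_0\le\gamma^{-1/2}$, so that $J\asymp\log(1/\gamma)$. Put $T'=T+2^J$.

**1. Choice of a time scale.** For $0\le j<J$, define
$$I_j(t)=I\big(Z_{(t-2^{j+1},\,t-2^j]};U_t\mid U_{t-2^{j+1}}\big).$$
The state $U_{t-2^j}$ is a function of these inputs and of $U_{t-2^{j+1}}$, and later inputs are independent of both. Therefore
$$I_j(t)=\mathrm{Ent}(U_t\mid U_{t-2^{j+1}})-\mathrm{Ent}(U_t\mid U_{t-2^j}).$$
The sum over $j$ telescopes and is at most $S$. Also $I_j(t)=0$ unless $1\le t\le T'$. So there are $j<J$ and an integer $o\in(-2^j,0]$ such that the sum of $I_j(t)$ over $t\equiv o \pmod{2^j}$ is at most $T'S/(J2^j)$.

Regroup time by setting $V_l=U_{o+l2^j}$ and $Y_l=Z_{(o+(l-1)2^j,\,o+l2^j]}$. Each $Y_{l,i}$ has $b=2^jb_0\le\gamma^{-1/2}$ bits. We have $V_0=U_0$, and $V_l=U_T$ for $l\ge l_*:=\lceil T/2^j\rceil+1$. Moreover $l_*\le T'/2^j$, and
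$$\sum_{l=1}^{l_*}I(Y_l;V_{l+1}\mid V_{l-1})\le\frac{T'S}{J2^j}.\tag{5}$$

**2. Dividing the information among coordinates.** Fix $i$ with $\sigma_i=0$, and let $G_l=G(Y_{l,i})$. Define
$$u_l=\mathbb E[G_l-1\mid V_{l-1},V_{l+1}],\qquad u'_l=\mathbb E[(G_l-1)G_{l+1}\mid V_{l-1},V_{l+1}].$$
Both vanish for $l>l_*$. Put $\kappa_i=\sum_{l=1}^{l_*}\mathbb E[u_l^2+u_l'^2]$.

The pair $(Y_l,Y_{l+1})$ is independent of $V_{l-1}$. By (4) and (F1),
$$\mathbb Eu_l^2\lesssim b\gamma^2\,I(Y_{l,i};V_{l+1}\mid V_{l-1}).$$
The variable $(G_l-1)(G_{l+1}-1)$ is centered and bounded by $16b^2\gamma^2$. Hoeffding's lemma and (F1) give
$$\mathbb E(u'_l-u_l)^2\lesssim(b\gamma)^4\,I(Y_{l,i},Y_{l+1,i};V_{l+1}\mid V_{l-1}).$$
Sum over $i$ and $l$ using (F2). For the first terms use (5), and for the second use $\mathrm{Ent}(V_{l+1})\le S$. Since $b^3\gamma^2\le\gamma^{1/2}\lesssim1/J$, we obtain
$$\sum_i\kappa_i\lesssim\Big(\frac{b\gamma^2}{J}+(b\gamma)^4\Big)\frac{T'S}{2^j}\lesssim\frac{\gamma^2b_0T'S}{J}.$$
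As $b_0T'\le Tb_0+\gamma^{-1/2}$, it remains to prove that $\mathrm{TV}(\mathsf Q_\sigma,\mathsf Q_{\sigma+i})\lesssim\kappa_i^{1/3}$. Write $\kappa=\kappa_i$. We may assume $\kappa\le1$.

**3. Biasing the odd groups.** Let $\mathbb P'$ be the law under which the bits of $Y_{l,i}$ have mean $\frac12-\gamma$ for odd $l$, with everything else unchanged. Let $\mathbb P''$ be the law under which this holds for all $l$. Under $\mathbb P''$, the final state has law $\mathsf Q_{\sigma+i}$.

Consider the Markov chain $(V_0,V_2,V_4,\dots)$. For odd $l$, its $\mathbb P'$-transition from $V_{l-1}$ to $V_{l+1}$ has density $1+u_l\ge\frac12$ with respect to its $\mathbb P$-transition. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb P\|\mathbb P')\le2\kappa$ for this chain. Hence
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt\kappa\quad\text{on }(V_0,V_2,V_4,\dots).\tag{6}$$

For even $l$, let $E_l$ be the event that the likelihood ratio $d\mathbb P'/d\mathbb P$ of $(V_0,V_2,\dots,V_{l'})$ is at most $2$ for all even $l'\le l$. Let $E=\bigcap_lE_l$. Splitting according to the first time the ratio exceeds $2$ gives $\mathbb P'(E^c)\ge2\mathbb P(E^c)$. With (6), this yields $\mathbb P'(E^c)\le2\sqrt\kappa$.

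**4. Biasing the even groups.** Now consider the chain $(V_1,V_3,\dots)$. Its initial law is the same under $\mathbb P'$ and $\mathbb P''$. For even $l$, the two transitions from $V_{l-1}$ to $V_{l+1}$ have densities
$$\mathbb E[G_{l+1}\mid V_{l-1},V_{l+1}]\qquad\text{and}\qquad\mathbb E[G_lG_{l+1}\mid V_{l-1},V_{l+1}]\ge\tfrac14$$
with respect to the $\mathbb P$-transition. These densities differ by $u'_l$. So the divergence of the first transition from the second is at most
$$\psi_l(V_{l-1}):=4\,\mathbb E[u_l'^2\mid V_{l-1}].$$

We must control these divergences under $\mathbb P'$. On $E_{l-2}$ the likelihood ratio of $(V_0,V_2,\dots,V_{l-2})$ is at most $2$. The step from $V_{l-2}$ to $V_{l-1}$ contributes a factor $G_{l-1}\le\frac32$. Hence $\mathbb E'[\psi_l(V_{l-1});E_{l-2}]\le3\,\mathbb E\psi_l(V_{l-1})$. For $\theta>0$, let $O$ be the event $\sum_{l\text{ even}}\psi_l(V_{l-1})>\theta$. Markov's inequality gives
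$$\mathbb P'(O)\le2\sqrt\kappa+12\kappa/\theta .$$

Define a third law $\tilde{\mathbb P}$ of $(V_1,V_3,\dots)$, with the same initial law. It uses the $\mathbb P''$-transitions as long as the running sum of the $\psi_l$, including the coming step, is at most $\theta$. From then on it uses the $\mathbb P'$-transitions.

By the chain rule, $\mathrm{KL}(\mathbb P'\|\tilde{\mathbb P})\le\theta$, so $\mathrm{TV}(\mathbb P',\tilde{\mathbb P})\le\sqrt{\theta/2}$. The laws $\tilde{\mathbb P}$ and $\mathbb P''$ agree outside $O$, so
$$\mathrm{TV}(\tilde{\mathbb P},\mathbb P'')\le\tilde{\mathbb P}(O)\le\mathbb P'(O)+\sqrt{\theta/2}.$$
Both chains end at $U_T$. Adding (6), we get
$$\mathrm{TV}(\mathsf Q_\sigma,\mathsf Q_{\sigma+i})\le3\sqrt\kappa+12\kappa/\theta+\sqrt{2\theta}.$$
Take $\theta=\kappa^{2/3}$, or let $\theta\to0$ if $\kappa=0$. $\square$

#### A.4.4 Proof of the memory bounds in (b) and (c)

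Consider a successful passive learner. Condition on all the randomness whose law does not depend on $\sigma$:

- the seed and the instances $X_1,\dots,X_n$;
- the costs outside $F$;
- for each example in $F$, the choice between the two cost laws, and the fair bits used in the second case.

Cut the stream into segments, ending a segment as soon as some cell $R$ has appeared $b_0$ times in it. The number $T$ of segments is determined by the instances. The remaining randomness of segment $t$ can be read from an array $Z_t$ as in Lemma A.5: the $j$-th example in $R$ uses, if needed, the $j$-th bits of the strings $Z_{t,(R,y)}$, $y\in\mathcal Y$.

We first bound $\mathbb ET$. Let $\ell=\lfloor b_0r^{-d}/4\rfloor$. Among $\ell$ examples, a given $R$ appears at most $b_0/2$ times on average. The probability that some $R$ appears $b_0$ times is therefore at most $r^{-d}e^{-b_0/6}\le\frac12$. In an infinite stream, the segment lengths are thus i.i.d. and are at least $\ell$ with probability at least $\frac12$. It follows that $\mathbb ET\le2\lceil n/\ell\rceil$. By (3), $nr^d\gtrsim\gamma^{-2}$, and so
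$$b_0\,\mathbb ET+\gamma^{-1/2}\lesssim nr^d.\tag{7}$$

**One pass.** Apply Lemma A.5 conditionally, with $U_t$ the state at the end of segment $t$. Then remove the conditioning by convexity of $\mathrm{TV}^3$. With (7), this gives $\Gamma(\sigma)\lesssim\gamma^2nr^dS/\Lambda$ for every $\sigma$. Lemma A.4 now yields
$$n\gtrsim\frac{Mm\Lambda}{r^d\gamma^2S}\asymp\frac K{\epsilon^2}\cdot\frac{M\bar\tau K\Lambda}{S}.$$
Together with (3), this proves (b).

**Several passes.** Under the same conditioning, let $\Pi$ list the states at the ends of all segments in all passes. It has $pTS$ bits. Each event $\{\Pi=z\}$ imposes a separate condition on each $Z_t$, so the $Z_t$ remain independent given $\Pi$.

The likelihood ratio of $\Pi$ under $\sigma+i$ with respect to $\sigma$ is therefore $\prod_t(1+u_t)$, where $u_t=\mathbb E[G(Z_{t,i})-1\mid\Pi]$. We have $\mathbb Eu_t=0$, and $-\log(1+u)\le-u+u^2$ for $u\ge-\frac12$. By (4) and (F1), the divergence between the two laws of $\Pi$ satisfies
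$$-\sum_t\mathbb E\log(1+u_t)\le\sum_t\mathbb Eu_t^2\lesssim b_0\gamma^2\sum_tI(Z_{t,i};\Pi).$$
By (F2), the sum over $i$ is $\lesssim b_0\gamma^2pTS$. Pinsker's inequality and (7) give $\Gamma(\sigma)\lesssim\gamma^2nr^dpS$. Lemma A.4 and (3) then prove (c). $\blacksquare$
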